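# Order-Optimal Distributed Attack-Robust Submodular Maximization for Multi-Robot Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ robots must choose one action so that a monotone submodular objective stays large after a worst-case attack removes $\alpha$ of the actions. Zhou, Tzoumas, Pappas and Tokekar let $K$ cliques of the communication graph plan independently. They proved the ratio $(1-\nu_f)/2$ for their algorithm and $1-\nu_f$ for a myopic rule, where $\nu_f$ is the curvature. Both ratios vanish at $\nu_f=1$. We give a deterministic polynomial-time algorithm with the same communication whose approximation factor, at every curvature, is
$$O\Big(\chi+\sqrt{\chi\min\{\omega,\alpha+1\}}\Big).$$
Here $\omega$ is the largest clique size, and $\chi\le\min\{K,1/(1-\nu_f)\}$ measures the overlap between cliques. We prove a matching lower bound for deterministic distributed algorithms, for all $K\ge2$, $\omega$, $\chi$ and $\alpha\le N/2$. Without knowing $\alpha$, the algorithm achieves the factor $O(K+\sqrt N)$ for all $\alpha$ simultaneously. In large swarms of comparable robots with bounded cliques, the factor is $O(\chi)$.

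## I. Introduction

Robot teams often plan with little communication and then lose sensors to an adversary. Two examples are:

- *Target tracking:* each robot picks a trajectory, after which the targets blind some of the cameras.
- *Area monitoring:* squads that are out of radio contact pick regions to observe, after which some sensors are jammed.

Zhou, Tzoumas, Pappas and Tokekar [1] model such tasks as distributed submodular maximization against $\alpha$ worst-case removals. Their algorithm, `DRM`, splits the team into cliques that plan independently. Their main theorem guarantees a fraction $(1-\nu_f)/2$ of the optimum. They also show, following an observation of Corah, that the myopic rule guarantees $1-\nu_f$. Under that rule each robot takes its individually best action.

The curvature $\nu_f$ equals $1$ as soon as one action can be made redundant by the others, which is common in coverage. The myopic rule then guarantees only the elementary bound $1/(N-\alpha)$, and `DRM` can do equally badly (Remark 1). This paper determines, up to a constant, the best deterministic guarantee that does not depend on curvature.

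**Related work.** Orlin, Schulz and Udwani [2] and Bogunovic et al. [3] give centralized constant-factor algorithms for a cardinality constraint and few removals. For general constraints, [2] obtains a ratio of order $1/(\alpha+1)$ in time exponential in $\alpha$. Tzoumas, Jadbabaie and Pappas [4] treat matroids and any number of removals.

Liu et al. [5] give a distributed algorithm for connected graphs. Their stated ratio is
$$\max\Big\{\frac{1-\kappa}{1+\kappa},\ \frac1{\alpha+1},\ \frac1{N-\alpha}\Big\},$$
where $\kappa\ge\nu_f$ is the curvature over the whole ground set. They use up to $(2N-2\alpha+3)\operatorname{diam}(G)$ rounds. The recent connectivity-constrained guarantee of [6] is built from the same kinds of terms. At curvature $1$ and $\alpha=N/2$, the guarantees of [1], [4]–[6] are all $O(1/N)$.

Without attacks, Gharesifard and Smith [7] and Grimsman et al. [8] bound the loss caused by limited information in terms of graph parameters. Corah and Michael [9] bound it by the redundancy between robots, and our parameter $\chi$ is in that spirit.

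**Contributions.** We make two contributions.

A. We present *Distributed Balanced Maximization* (`DBM`), which communicates as `DRM` does and runs in polynomial time (Sections III and IV). It has these guarantees:

- *Curvature-free performance:* its factor is $O(\chi+\sqrt{\chi\min\{\omega,\alpha+1\}})$.
- *Unknown number of attacks:* one assignment has factor $O(K+\sqrt N)$ for every $\alpha$. Guarantees for unknown $\alpha$ were listed as future work in [1].
- *Constant ratio in large swarms:* up to an additive term that does not grow with $N$, the ratio is $\Omega(1/\chi)$. With exhaustive search inside cliques it is $1/(2\chi)$, which is at least $(1-\nu_f)/2$.

B. We prove that the first factor is optimal up to a constant among deterministic distributed algorithms, even those with unlimited computation (Section V).

**Comparison with earlier techniques.** Planning in separate buckets appears in [2], [3]. Our exhaustive subroutine uses Fujishige's lexicographically optimal base [10]. The use of one fair vector for many objectives follows the idea of approximate majorization [11].

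Our polynomial-time subroutine adapts Haxell's alternating-tree method [12], with the greedy additions and lazy updates of Annamalai, Kalaitzis and Svensson [13]. Bamas et al. [14] extended that method to polymatroids, for a different allocation problem. We combine the groups' solutions by the classical Shapley–Folkman argument for separable problems [15].

The new ingredient is that a group of robots can choose one assignment that is near-optimal for every price of an attack (Definition 1 and Lemmas 3 and 4).

## II. Problem Formulation

We use the model of [1].

*a) Robots:* The team is $\mathcal R$, with $|\mathcal R|=N$.

*b) Communication graph:* Robots within distance $r_c$ are adjacent in a graph $G$, which may be disconnected. A robot can evaluate the objective only on actions of itself and of robots it has heard from, directly or through relays.

*c) Action set:* Robot $i$ has a finite nonempty action set $\mathcal X_i$. These sets are disjoint, with union $\mathcal X$. An *assignment* $S$ contains one action $S(i)$ of each robot. For $D\subseteq\mathcal R$, let $S(D)=\{S(i):i\in D\}$.

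*d) Objective function:* The function $f:2^{\mathcal X}\to\mathbb R$ is non-decreasing and submodular, with $f(\emptyset)=0$. Let $w_i=\max_{x\in\mathcal X_i}f(\{x\})$, and let $w_{(1)}\ge\dots\ge w_{(N)}$ be these values in sorted order.

*e) Attacks:* After seeing $S$, an attacker removes at most $\alpha<N$ of its actions. Attacks do not affect communication.

**Problem 1** ([1]). Using only communication over $G$, choose an assignment $S$ that maximizes
$$V(S)=\min_{\mathcal A\subseteq S,\ |\mathcal A|\le\alpha}f(S\setminus\mathcal A).$$

Let $f^\star=\max_S V(S)$ be the centralized optimum. An algorithm has *factor* $c$, or *ratio* $1/c$, if its output satisfies $f^\star\le c\,V(S)$.

For a vector $y$, write $y(D)=\sum_{i\in D}y_i$. For a set function $g$, write $g(X\mid Y)=g(X\cup Y)-g(Y)$. We often use the fact that a nonnegative submodular function is subadditive.

## III. A Distributed Algorithm: `DBM`

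`DBM` has two integer parameters: a block size $m\ge1$ and an upper bound $\bar\alpha\ge\alpha$. The choice $\bar\alpha=N$ is always allowed.

### A. Partition into cliques and blocks (Step 1 of `DBM`)

As in [1], the robots first form cliques $\mathcal C_1,\dots,\mathcal C_K$. Our results hold for any partition into cliques. Put
$$\omega=\max_k|\mathcal C_k|,\qquad a_k=\min\{|\mathcal C_k|,\,2\bar\alpha+1\}.$$

> **Algorithm 1: `DBM`, run by each clique $\mathcal C_k$ in parallel.**
> 1. Exchange action data within $\mathcal C_k$.
> 2. Call the $\min\{|\mathcal C_k|,\,m\lceil a_k/m\rceil\}$ robots with the largest $w_i$ *heavy*. Cut them into blocks of size $m$, the last possibly smaller.
> 3. Put the remaining robots, called *light*, into one further block.
> 4. In each block, choose actions by `leximin` or by `balance`, ignoring all other blocks. A one-robot block takes its best action.

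Ties are broken by a fixed rule, so all members of a clique compute the same result.

### B. Per-block balanced optimization (Step 2 of `DBM`)

A block cannot know how many attacks it will receive, since this depends on the rest of the team. We summarize the rest of the team by a price $p$, the attacker's gain from saving one attack for use elsewhere. The block must do well at all prices.

**Definition 1** (Balanced assignment). An assignment $S$ to a block $Q$ is *$\beta$-balanced* if, for every assignment $O$ to $Q$, every $p\ge0$ and every $T\subseteq Q$,
$$\max_{D\subseteq Q}\big\{p|D|-f(O(D))\big\}\ \ge\ p|T|-\beta f(S(T)).\tag{1}$$

The best action of a single robot is $1$-balanced. For larger blocks we have two subroutines. Below, $n=|Q|$ and $E=\bigcup_{i\in Q}\mathcal X_i$.

*a) The subroutine `leximin`:* Call $y\in\mathbb R_{\ge0}^Q$ a *share vector* for $S$ if $y(T)\le f(S(T))$ for all $T\subseteq Q$. Among all such pairs $(S,y)$, choose one for which $y$, sorted increasingly, is lexicographically largest. Return $S$.

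*b) The subroutine `balance`:* This subroutine avoids enumerating assignments. In stage $j$ it tries to give each *active* robot an action that supports a share of $2^j$. Robots for which this fails are *retired* and keep their actions from the previous stage.

A *token* is a labeled copy of an action, and fresh copies are always available. A *plan* is a set $I$ of tokens of distinct robots, and $R(I)$ is the set of those robots. For a token set $X$ and $Z\subseteq E$, let $\operatorname{out}(X,Z)$ count the tokens of $X$ whose action is not in $Z$.

> **Algorithm 2: `balance`$(Q)$.**
>
> Give each robot with $w_i=0$ any action and the share $y_i=0$. All other robots are active.
>
> Process the stages $j\in\mathbb Z$ in increasing order until no robot is active. Skip stage $j$ unless some active robot has $w_i\le146\,n\,2^j$. In stage $j$:
> 1. Set $I_j\leftarrow\emptyset$.
> 2. While the set $U$ of active robots outside $R(I_j)$ is nonempty, set $I_j\leftarrow$ `serve`$(U,\emptyset,I_j)$.
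> 3. Give each robot $i$ retired in this stage its action in $I_{j-1}$ as $S(i)$, and set $y_i=2^{j-1}$.

Define $z^j\in\mathbb R^E_{\ge0}$ by placing $y_i$ on the action $S(i)$ for every robot $i$ retired in one of the stages $j-1,j-3,j-5,\dots$, and $0$ elsewhere. In stage $j$, `serve` uses the following function of finite token sets:
$$g(X)=\min_{Z\subseteq E}\Big\{2^{-j}\big(f(Z)-z^j(Z)\big)+9\operatorname{out}(X,Z)\Big\}.\tag{2}$$
This standard polymatroid construction reserves $z^j$, rescales by $2^j$, and caps each token's contribution at $9$. A plan $I$ is *$F$-free* if $g(J\mid F)\ge|J|$ for all $J\subseteq I$.

> **Algorithm 3: `serve`$(U,F,I)$.**
> 1. Set $A\leftarrow\emptyset$ and scan the actions of the robots in $U$. Add a fresh token $x$ of the scanned action to $A$ if its robot is not in $R(A)$ and $g(\{x\}\mid F\cup A)\ge9$.
> 2. If $|A|\le|U|/2$, retire the *batch* $W=U\setminus R(A)$ and return $I$.
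> 3. Set $B\leftarrow I$ and $J\leftarrow\emptyset$. While $|B|>2|U|$:
>    - set $J\leftarrow$ `serve`$(R(B),\,F\cup A\cup B,\,J)$;
>    - delete from $B$ the tokens of robots that are now retired or in $R(J)$.
> 4. Greedily choose a maximal $A'\subseteq A$ such that $B\cup A'$ is $F$-free. Return $B\cup A'\cup J$.

Line 1 proposes actions for $U$. Line 3 moves other robots out of their way, until so few remain that many of the proposals can be accepted.

## IV. Performance Analysis of `DBM`

### A. Curvature and overlap

The curvature used in [1] is
$$\nu_f=1-\min_S\ \min_{x\in S:\,f(\{x\})>0}\frac{f(S)-f(S\setminus\{x\})}{f(\{x\})},$$
where $S$ ranges over assignments. It counts all redundancy, including redundancy that a clique can avoid by coordinating. We count only redundancy between cliques.

**Definition 2** (Overlap). A number $\chi\ge1$ is an *overlap bound* if, for every assignment $S$ and every $D\subseteq\mathcal R$,
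$$\sum_{k=1}^K f\big(S(D\cap\mathcal C_k)\big)\le\chi\,f(S(D)).$$

The following values are valid.

- By monotonicity, $\chi=K$ is valid for every $f$.
- If $\nu_f<1$, then $\chi=1/(1-\nu_f)$ is valid. Indeed, $f$ is subadditive and $f(S(D))\ge(1-\nu_f)\sum_{x\in S(D)}f(\{x\})$.
- For weighted coverage, $\chi$ is valid if no target can be covered from more than $\chi$ cliques.

For example, let the robots be in the plane, and let each cover only targets within distance $r_s$ of its current position. The cells of a square grid of side $r_c/\sqrt2$ are cliques. For this partition, $\chi=(1+\lceil2\sqrt2\,r_s/r_c\rceil)^2$ is valid, whatever $N$ and $\nu_f$ are.

### B. Running time and approximation performance

We use the notation:

- $\chi$ is any overlap bound;
- $M=\min\{\chi\max_k a_k,\ \sum_k a_k\}$, so that $M\le\min\{N,\ \chi\omega,\ \chi(2\bar\alpha+1)\}$;
- $\beta=2$ if `DBM` uses `leximin`, and $\beta=290$ if it uses `balance`.

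**Theorem 1** (Computational performance). *Once the cliques are formed, `DBM` uses one round of communication, inside cliques. On a block $Q$, `balance` is well defined and runs in time polynomial in $|E|$, given a value oracle. The time of `leximin` is $\prod_{i\in Q}|\mathcal X_i|$ times a polynomial.*

**Theorem 2** (Approximation performance). *For every instance of Problem 1, the output $S$ of `DBM` satisfies the following.*

*(a) For all $m$ and all $\bar\alpha\ge\alpha$,*
$$f^\star\le\beta\big(2\chi+M/m+m-1+\sqrt M\big)V(S).$$
*In particular, $m=\lceil\sqrt M\rceil$ gives*
$$V(S)\ \ge\ \frac{f^\star}{\beta\,(2\chi+3\sqrt M)}.\tag{3}$$

*(b) If $\bar\alpha=N$ and $m=\lceil\sqrt N\rceil$, then for every $\alpha$,*
$$V(S)\ \ge\ \frac{f^\star}{\beta\,(\chi+2\sqrt N)}.\tag{4}$$

*(c) If $m\ge\omega$, so that each clique is one block, then for every $\alpha$,*
$$V(S)\ \ge\ \frac{f^\star-\min\{\omega-1,\alpha\}\,w_{(\alpha+1)}}{\beta\chi}.\tag{5}$$

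With $\bar\alpha=\alpha$, inequality (3) gives the factor stated in the abstract. If the robots know only an upper bound on $M$, they can use it to set $m$, and (3) holds with that bound in place of $M$. Part (b) requires knowing only $N$, and part (c) requires no global information.

With $m=1$ and $\bar\alpha=N$, `DBM` is the myopic rule, for which $V(S)\ge(1-\nu_f)f^\star$ [1, Theorem 3]. A team that knows a bound on $\nu_f$ can therefore choose its parameters to get the better of that guarantee and (3).

**Remark 1** (Comparison with `DRM`). Suppose all cliques have size $\omega\le\alpha$. Then `DRM` treats every robot as attacked and coincides with the myopic rule. Let each robot choose between a team-wide target of weight $1$ and a private target of weight $1/2$. `DRM` obtains $1$, while $f^\star\ge(N-\alpha)/2$.

For $\alpha=N/2$ and $2\le K\le\sqrt N$, the ratio of `DRM` is thus at most $4/N$. For the same parameters, (4) guarantees $1/(3\beta\sqrt N)$ on every instance.

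**Remark 2** (Large swarms). Suppose $w_{(N)}>0$. Any $N-\alpha$ robots meet at least $(N-\alpha)/\omega$ cliques. The myopic assignment therefore shows that $f^\star\ge(N-\alpha)w_{(N)}/(\chi\omega)$, and (5) gives
$$\frac{V(S)}{f^\star}\ \ge\ \frac1{\beta\chi}\left(1-\frac{\chi\,\omega^2}{N-\alpha}\cdot\frac{w_{(1)}}{w_{(N)}}\right).$$
If $\chi$, $\omega$ and $w_{(1)}/w_{(N)}$ are bounded, `leximin` achieves $1/(2\chi)-o(1)$ as the number of survivors grows. This holds even when $\alpha/N\to1$.

In contrast, modify Remark 1 so that each clique has its own common target. Then $\chi=1$, and the ratio of `DRM` is at most $2/\omega+o(1)$.

## V. Optimality of `DBM`

Both terms in (3) are necessary. The term $\chi$ arises because cliques may unknowingly duplicate each other's work. The term $\sqrt M$ arises because a clique cannot tell how many attacks the other cliques will absorb.

**Theorem 3** (Lower bound). *Let $K\ge2$, $\omega\ge1$, $1\le\chi\le K$ and $0\le\alpha\le N/2$ be integers, where $N=K\omega$. Put $M=\chi\min\{\omega,2\alpha+1\}$. Let $G$ be the disjoint union of $K$ cliques of size $\omega$.*

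*Consider any deterministic distributed algorithm. It may know $G$, $\alpha$ and $\chi$, and use unlimited rounds and computation. There is a weighted coverage instance, with two actions per robot, overlap bound $\chi$ and $f^\star>0$, on which its output satisfies*
$$V(S)\ \le\ \frac{6f^\star}{\chi+\sqrt M}.$$

*The same holds for $\tau$-round algorithms on the connected graph obtained by joining consecutive cliques, provided $K\ge2\chi(2\tau+1)$.*

On these instances, $M$ is the quantity in Theorem 2 with $\bar\alpha=\alpha$. Hence (3) is within a factor $18\beta$ of the best possible, and the optimal deterministic factor is
$$\Theta\Big(\chi+\sqrt{\chi\min\{\omega,\alpha+1\}}\Big).$$
For unrestricted objectives, take $\chi=K$. The optimal factor is then $\Theta\big(K+\sqrt{\min\{N,K(\alpha+1)\}}\big)$.

## VI. Conclusion

Cliques that plan independently can guarantee a curvature-free ratio in polynomial time, and the ratio of `DBM` has the optimal order. The same algorithm handles an unknown number of attacks. It also achieves a constant ratio in large swarms of comparable robots with bounded cliques and local sensing.

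The results are theoretical, and the constant $290$ has not been optimized. Theorem 3 does not cover randomized algorithms, a single clique, or $\alpha>N/2$, and we claim no optimality in those cases.

## Appendix

### A. Proof of Theorem 1

Let $\mathcal P=\{z\in\mathbb R^E_{\ge0}: z(Z)\le f(Z)\text{ for all }Z\subseteq E\}$. First fix a stage $j$ with $z^j\in\mathcal P$.

The function $g$ in (2) is non-decreasing, with $g(\emptyset)=0$ and $g(X)\le9|X|$. Checking one token at a time gives
$$\operatorname{out}(X\cup X',Z\cup Z')+\operatorname{out}(X\cap X',Z\cap Z')\le\operatorname{out}(X,Z)+\operatorname{out}(X',Z').$$
Since $f-z^j$ is submodular, it follows that $g$ is submodular. This yields two rules.

- **(F1)** A subset of an $F$-free plan is $F'$-free for every $F'\subseteq F$.
- **(F2)** If $I_1$ is $F$-free, $I_2$ is $(F\cup I_1)$-free, and they involve disjoint robots, then $I_1\cup I_2$ is $F$-free.

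For (F2), take $J_1\subseteq I_1$ and $J_2\subseteq I_2$. Then $g(J_1\cup J_2\mid F)=g(J_1\mid F)+g(J_2\mid F\cup J_1)\ge|J_1|+|J_2|$.

**Lemma 1.** *Let $U\neq\emptyset$ and $R(I)$ be disjoint sets of active robots. Suppose $I$ is $F$-free and $|F|\le3|U|$. Then `serve`$(U,F,I)$ has the following properties.*

1. *It retires only robots of $U\cup R(I)$, and returns an $F$-free plan $I'$ of still active robots of $U\cup R(I)$.*
2. *Every robot of $R(I)$, and at least $|U|/4$ robots of $U$, end up retired or in $R(I')$.*
3. *For every retired batch $W$ and every assignment $O$ to $Q$, some $Z\subseteq E$ satisfies*
$$O(W)\subseteq Z,\qquad f(Z)-z^j(Z)\le72\cdot2^j\,|W|.\tag{6}$$
4. *The total number of calls, including this one, is at most $(n/|U|)^2$.*

*Proof.* We use downward induction on $|U|\le n$. This is possible because recursive calls have larger first arguments.

*Suppose the call returns in line 2.* Then $|W|\ge|U|/2$, and only property 3 needs proof. Let $X$ consist of $F\cup A$ and one fresh token for each action in $O(W)$. Then $|X|\le4|U|$, so $g(X)\le36|U|\le72|W|$.

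Let $Z$ attain the minimum in (2) for $X$. Suppose one of the fresh tokens $x$ has its action outside $Z$. Then $g(X\setminus\{x\})\le g(X)-9$. By submodularity, that action had marginal value at least $9$ when line 1 scanned it. Its robot would then belong to $R(A)$, a contradiction. Thus $O(W)\subseteq Z$, and (6) follows.

*Suppose the call reaches line 3.* The loop maintains two invariants:

- $J$ is $(F\cup A\cup B)$-free;
- $R(B)$ and $R(J)$ partition the still active robots of $R(I)$.

Each recursive call meets the hypotheses of the lemma, since $|F\cup A\cup B|\le4|U|+|B|<3|B|$. The induction hypothesis and (F1) then preserve the invariants and give property 3. Each iteration removes at least a quarter of $B$, so the loop ends with $|B|\le2|U|$.

The plan $B\subseteq I$ is $F$-free, so line 4 is well defined. By (F1) and (F2), the returned plan is $F$-free. This proves property 1, and property 2 for $R(I)$.

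To finish property 2, we bound $d=|A\setminus A'|$. On subsets of $A\cup B$, define
$$\varphi(X)=g(X\mid F)-|X\cap(B\cup A')|.$$
This function is submodular, and it is nonnegative because $B\cup A'$ is $F$-free. By maximality of $A'$, each $x\in A\setminus A'$ lies in a set $X_x\subseteq B\cup A'\cup\{x\}$ with $g(X_x\mid F)<|X_x|$. Equivalently, $\varphi(X_x)<1$. By subadditivity, the union $X$ of these sets has $\varphi(X)\le d$.

On the other hand, line 1 and submodularity give $g(X\mid F)\ge9|X\cap A|$. Since $X\supseteq A\setminus A'$, we get $\varphi(X)\ge9d-|B|$. Therefore $d\le|B|/8\le|U|/4$. As $|A|>|U|/2$, we conclude that $|A'|>|U|/4$.

Property 4 is immediate if there is no recursive call. Otherwise $n>2|U|$. The first arguments of the recursive calls have sizes above $2|U|$, each at most $3/4$ of the preceding one. The total number of calls is therefore at most
$$1+\Big(\frac n{2|U|}\Big)^2\sum_{h\ge0}\Big(\frac9{16}\Big)^h\le\Big(\frac14+\frac47\Big)\Big(\frac n{|U|}\Big)^2\le\Big(\frac n{|U|}\Big)^2.\qquad\blacksquare$$

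By Lemma 1, the set $U$ in line 2 of Algorithm 2 loses at least a quarter of its robots per iteration. The stage thus ends after $O(n^2)$ calls, with an $\emptyset$-free plan $I_j$ for all robots that remain active.

For $Z\subseteq E$, let $J$ be the tokens of $I_j$ with actions in $Z$. Then $|J|\le g(J)\le2^{-j}(f(Z)-z^j(Z))$. Writing $\mathbf 1_{I_j}$ for the indicator of the actions in $I_j$, we obtain
$$z^j+2^j\,\mathbf 1_{I_j}\in\mathcal P.\tag{7}$$

**Lemma 2.** *Algorithm 2 is well defined, $z^j\in\mathcal P$ for all $j$, and $O(n\log 2n)$ stages are executed.*

*Proof.* All sufficiently low stages are skipped and have $z^j=0$. Assume that the stages before $j$ are well defined and that $z^h\in\mathcal P$ for all $h\le j$.

If stage $j$ retires nobody, then $z^{j+1}=z^{j-1}\in\mathcal P$. Otherwise, let $i$ be any robot it retires. Apply (6) with $O(i)$ the best action of $i$. This gives
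$$w_i\le72\,n\,2^j+z^j(E)\le73\,n\,2^j=146\,n\,2^{j-1}.$$
So stage $j-1$ was executed, and $i$ has a token in $I_{j-1}$. Hence line 3 is well defined. Moreover, $z^{j+1}\le z^{j-1}+2^{j-1}\mathbf 1_{I_{j-1}}$, so $z^{j+1}\in\mathcal P$ by (7).

By (7), a robot with a token in $I_j$ has $w_i\ge2^j$. Robot $i$ is therefore retired no later than the first stage with $2^j>w_i$. Every executed stage thus satisfies $w_i/(146n)\le2^j\le2w_i$ for some $i$, and there are $O(n\log2n)$ such integers $j$. ∎

*Proof of Theorem 1.* Only line 1 of Algorithm 1 communicates. By Lemmas 1 and 2, `balance` makes $O(n^3\log2n)$ calls to `serve`. Each call makes $O(|E|)$ evaluations of $g$ and at most $n$ tests of freeness. An evaluation minimizes a submodular function of $Z$, and a test minimizes the submodular function $J\mapsto g(J\mid F)-|J|$. A submodular function given by a value oracle can be minimized in strongly polynomial time [16].

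For `leximin`, enumerate the assignments. For each $S$, the best share vector is the lexicographically optimal base of the polymatroid with rank function $T\mapsto f(S(T))$. That base is computable with polynomially many submodular minimizations [10]. ∎

### B. Proof of Theorem 2

We first show that both subroutines return balanced assignments, and then combine the blocks.

**Lemma 3.** *The output of `leximin` is $2$-balanced.*

*Proof.* Let $(S,y)$ be the chosen pair, and fix $O$ and $p$. Put $\lambda=p/2$ and $u_i=\min\{y_i,\lambda\}$. For $D\subseteq Q$ and $Z\subseteq E$, define
$$\sigma_D(Z)=f(Z)-\sum_{i\in D:\ S(i)\in Z}u_i.$$
As a function of $Z$, this is nonnegative and submodular, hence subadditive. It does not increase when $D$ grows.

Choose $D$ inclusion-maximal such that some $Z\supseteq O(D)$ has $\sigma_D(Z)\le u(D)$. The empty set qualifies, so $D$ exists. Then
$$f(O(D))\le f(Z)\le2u(D).\tag{8}$$

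Consider the assignment $S'=S(D)\cup O(Q\setminus D)$. We claim that $f(S'(T))>u(T)$ whenever $T\not\subseteq D$. Otherwise $\sigma_D(S'(T))\le u(T\setminus D)$, and so
$$\sigma_{D\cup T}\big(Z\cup S'(T)\big)\le\sigma_D(Z)+\sigma_D(S'(T))\le u(D\cup T).$$
Since $Z\cup S'(T)\supseteq O(D\cup T)$, this contradicts the maximality of $D$.

For $T\subseteq D$ we have $f(S'(T))=f(S(T))\ge u(T)$. Thus $y'=u+\varepsilon\mathbf 1_{Q\setminus D}$ is a share vector for $S'$ when $\varepsilon>0$ is small.

Suppose some $i\notin D$ has $y_i<\lambda$. Then $\min\{y',\lambda\}\ge\min\{y,\lambda\}$ in every coordinate, strictly at $i$. The sorted truncated vectors are therefore ordered coordinatewise, and they first differ at a position where sorted $y$ is below $\lambda$. So sorted $y'$ is lexicographically larger than sorted $y$, a contradiction.

Hence $u_i=\lambda$ outside $D$. By (8), for every $T\subseteq Q$,
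$$p|D|-f(O(D))\ge2\sum_{i\in Q}(\lambda-u_i)\ge2\sum_{i\in T}(\lambda-y_i)\ge p|T|-2f(S(T)).\qquad\blacksquare$$

**Lemma 4.** *The output of `balance` is $290$-balanced.*

*Proof.* For large $j$, the vector $z^j+z^{j+1}$ places $y_i$ on $S(i)$ for every robot $i$. By Lemma 2,
$$y(T)\le2f(S(T))\qquad\text{for all }T\subseteq Q.\tag{9}$$

Fix $O$ and an integer $j$. Let $D_j=\{i:y_i\le2^{j-1}\}$. This set consists of the robots with $w_i=0$ and those retired in stages up to $j$. For $l\in\{j-1,j\}$, let $D^l$ be the robots retired in the stages $l,l-2,\dots$.

Consider a batch $W\subseteq D^l$ retired in stage $h$. We have $z^h\le z^l$ and $y(W)=2^{h-1}|W|$. So (6) gives a set $Z_W\supseteq O(W)$ with $f(Z_W)-z^l(Z_W)\le144\,y(W)$. The function $f-z^l$ is nonnegative and submodular. Applying subadditivity to the union of the sets $Z_W$ gives
$$f(O(D^l))\le144\,y(D^l)+z^l(E).$$
Add this for the two values of $l$. Robots with $w_i=0$ contribute nothing, and $z^{j-1}(E)+z^j(E)\le y(D_j)$. Therefore
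$$f(O(D_j))\le145\,y(D_j).\tag{10}$$

Given $p\ge0$, the set $D=\{i:145\,y_i\le p\}$ equals $D_j$ for some $j$. By (10) and (9), for every $T\subseteq Q$,
$$p|D|-f(O(D))\ge\sum_{i\in Q}\max\{p-145\,y_i,\,0\}\ge p|T|-145\,y(T)\ge p|T|-290f(S(T)).\qquad\blacksquare$$

*Proof of Theorem 2.* Write $V=V(S)$. By monotonicity, some set $T$ of exactly $N-\alpha$ robots has $f(S(T))=V$. Let $O$ be an optimal assignment. Then $f^\star\le f(O(D))$ whenever $|D|\ge|T|$. We construct such a set $D$ of small value.

Let $v_k=f(S(T\cap\mathcal C_k))$. We have $v_k\le V$ and $\sum_kv_k\le\chi V$. Hence
$$\sum_k a_kv_k\le MV.\tag{11}$$

For a union $P$ of blocks, put
$$\Gamma_P=\beta\sum_{\text{blocks }Q\subseteq P}f(S(T\cap Q)).$$
Call $D\subseteq P$ *$p$-optimal* if $D\cap Q$ attains the maximum in (1) for every block $Q\subseteq P$. Sum (1) over these blocks and use subadditivity. Every $p$-optimal $D$ then satisfies
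$$f(O(D))\le\Gamma_P+p\,\big(|D|-|T\cap P|\big).\tag{12}$$

*Step 1: the heavy robots.* Let $H$ be the set of heavy robots, and let $t=|T\cap H|$. Clique $k$ has at most $\lceil a_k/m\rceil$ heavy blocks, so (11) gives
$$\Gamma_H\le\beta\sum_k\lceil a_k/m\rceil\,v_k\le\beta(\chi+M/m)V.\tag{13}$$

For each $D\subseteq H$, the prices at which $D$ is optimal form a closed set. At large prices, $H$ itself is optimal. So there is a least price $p_0\ge0$ at which some optimal set $D^+$ has at least $t$ robots.

If $p_0=0$, let $D_H=D^+$. If $p_0>0$, some set $D^-$ with fewer than $t$ robots is optimal along a sequence of prices increasing to $p_0$, and hence at $p_0$. Change $D^-$ into $D^+$ one block at a time. All intermediate sets are $p_0$-optimal. Let $D_H$ be the first with at least $t$ robots. It has at most $t+m-1$ robots.

Since also $|H|-t\le\alpha$, inequality (12) gives, in both cases,
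$$|D_H|\ge|T\cap H|,\qquad f(O(D_H))\le\Gamma_H+p_0\min\{m-1,\alpha\}.\tag{14}$$

We next show that $p_0\le\beta V$. Let $p>\beta V$ and let $D$ be $p$-optimal. In each block, (1) gives
$$p|D\cap Q|\ge p|T\cap Q|-\beta V>p\,(|T\cap Q|-1).$$
Thus $|D\cap Q|\ge|T\cap Q|$ in every block, so $|D|\ge t$ and $p_0\le p$. Combining $p_0\le\beta V$ with (13) and (14) yields
$$f(O(D_H))\le\beta\,(\chi+M/m+m-1)\,V.\tag{15}$$

*Step 2: the light robots.* Suppose the set $L$ of light robots is nonempty, and now let $t=|T\cap L|$. A clique with light robots has $a_k=2\bar\alpha+1>2\alpha$. By (11),
$$\Gamma_L\le\beta\chi V,\qquad2\alpha\,\Gamma_L\le\beta MV.\tag{16}$$

Let $w=\max_{i\in L}w_i$, attained in clique $k$. That clique has more than $2\alpha$ heavy robots. They all have $w_i\ge w$ and lie in blocks of size exactly $m$. At most $\alpha$ of them are outside $T$, so one of these blocks $Q$ has $|T\cap Q|>m/2$.

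Apply (1) to $Q$ with $p=w/m$, comparing against the assignment of individually best actions. Under that assignment every nonempty subset of $Q$ has value at least $w$, so the left side of (1) is $0$. It follows that
$$w\le2\beta V.\tag{17}$$

Now take any $p>0$ and a $p$-optimal $D\subseteq L$.

- If $|D|\ge t$, then $|D|-t\le\alpha$, and (12) gives $f(O(D))\le\Gamma_L+p\alpha$.
- If $|D|<t$, then (12) gives $f(O(D))\le\Gamma_L$ and $t-|D|\le\Gamma_L/p$. Adding any $t-|D|$ further light robots produces a set of value at most $\Gamma_L+w\Gamma_L/p$.

Let $D_L$ minimize $f(O(\cdot))$ among subsets of $L$ with at least $t$ robots. The infimum of $\max\{p\alpha,\,w\Gamma_L/p\}$ over $p>0$ is $\sqrt{\alpha w\Gamma_L}$. By (16) and (17),
$$f(O(D_L))\le\Gamma_L+\sqrt{\alpha w\Gamma_L}\le\beta\,(\chi+\sqrt M)\,V.\tag{18}$$
If $L$ is empty, let $D_L=\emptyset$.

*Step 3: the three bounds.* The set $D_H\cup D_L$ has at least $|T|$ robots. Hence $f^\star\le f(O(D_H))+f(O(D_L))$, and (15) and (18) prove (a).

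In (b) there are no light robots, and $M\le N$. So (15) gives (4).

In (c), $H=\mathcal R$ and each clique is one block, so $\Gamma_H\le\beta\chi V$. Blocks have at most $\omega$ robots, so (14) holds with $\omega$ in place of $m$. At the price $p=w_{(\alpha+1)}$, adding a robot with $w_i\le p$ to a $p$-optimal set keeps it $p$-optimal. There are at least $N-\alpha$ such robots, so $p_0\le w_{(\alpha+1)}$. Inequality (14) now gives (5). ∎

### C. Proof of Theorem 3

Let $q=\max\{1,\lfloor\chi/2\rfloor\}$, so that $\chi/3\le q\le\min\{\chi,K/2\}$. Select $q$ *test cliques*. The other cliques contain at least $N/2\ge\alpha$ robots, and we set aside $\alpha$ of them as a reserve.

A reserve robot may be made a *decoy*, meaning that both its actions cover one private target of weight $1$. Every robot not otherwise described is *idle* and covers nothing. In each instance below, no target can be covered from more than $q$ cliques, so $\chi$ is an overlap bound.

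A test clique's choices depend only on the restriction of $f$ to its own actions. They do not change when other cliques are altered, or when one target from each test clique is merged into a common target of the same weight.

*First construction.* This is the duplication argument used without attacks in [7], [8]. In each test clique, give one robot two actions that cover two different unit targets. Use $\alpha$ decoys, and merge the $q$ targets that the algorithm selects.

Removing the decoys shows that $V(S)\le1$. If the $q$ robots take their other actions, then $q+\alpha$ robots cover distinct unit targets. Hence $f^\star\ge q\ge\chi/3$.

*Second construction.* Let $b=\min\{\omega,\alpha+1\}$ and $\varepsilon=(qb)^{-1/2}$. To *equip* a test clique, give $b$ of its robots two actions each. One action covers a unit target common to these $b$ robots. The other covers a private target of weight $\varepsilon$. There are two cases.

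- *Some test clique, when equipped, selects a private target.* Equip only that clique, and use $\alpha+1-b$ decoys. Exactly $\alpha+1$ robots are not idle. The attacker removes all of them except one that chose a private target, so $V(S)\le\varepsilon$. If all $\alpha+1$ robots cover unit targets, one of them survives, so $f^\star\ge1$.

- *Every test clique, when equipped, selects only its common target.* Equip all $q$ test cliques, merge their common targets, and use $\alpha$ decoys. Removing the decoys shows that $V(S)\le1$. If the equipped robots choose their private targets, then $qb+\alpha$ robots cover distinct targets of weight at least $\varepsilon$. So $f^\star\ge qb\,\varepsilon=1/\varepsilon$.

In both cases $f^\star\ge\sqrt{qb}\,V(S)$. Since $b\ge\frac12\min\{\omega,2\alpha+1\}$, we have $qb\ge M/6$. One of the two constructions therefore forces a factor of at least
$$\max\Big\{\frac\chi3,\ \sqrt{\frac M6}\Big\}\ge\frac{\chi+\sqrt M}6.$$

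For the connected graph, divide the first $q(2\tau+1)\le K/2$ cliques into segments of $2\tau+1$ consecutive cliques. Let the test cliques be the middle cliques of the segments, and place the reserve beyond the last segment. In $\tau$ rounds, a test clique hears only from its own segment, whose other cliques are idle in every instance. Both constructions then apply unchanged. ∎
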